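# On the rectangular knapsack problem in higher dimensions: an approximation threshold at $k^{2/3}$ objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
The $m$-dimensional rectangular knapsack problem asks for at most $k$ items that maximize the product of $m$ non-negative linear profits, that is, the hypervolume with respect to the origin. We study it when $m$ is part of the input. For all $k\ge m$ we give a deterministic polynomial time algorithm with approximation ratio $\exp(0.36\,m^3/k^2)$. We also show that, for an absolute constant $c>0$, the ratio $\exp(c\,m^3/k^2)$ is $\mathcal{NP}$-hard to achieve whenever $k\ge m$ is prescribed as a polynomially bounded and efficiently computable function of $m$. In this range the approximability is thus determined up to a constant factor in the exponent, and constant ratios end at $m=\Theta(k^{2/3})$. One consequence is a $1.2$-approximation of the Nash welfare of $m$ additive agents who select $k\ge m$ public goods. For $k>2m$, the algorithm extends to matroid and knapsack constraints under which any $k$ items are feasible.

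**Keywords** Rectangular knapsack problem · Approximation algorithm · Hardness of approximation · Multiobjective combinatorial optimization · Hypervolume · Nash welfare

## 1 Introduction

In a multiobjective knapsack problem, each item $i\in\{1,\dots,n\}$ has one profit $p_i^j$ for each objective $j\in\{1,\dots,m\}$. Writing $p^j(x)=\sum_{i=1}^n p_i^jx_i$, the cardinality constrained version reads

$$\begin{aligned}\max\quad&\big(p^1(x),\dots,p^m(x)\big)\\ \text{s.t.}\quad&\sum_{i=1}^n x_i\le k,\qquad x\in\{0,1\}^n .\end{aligned}$$

Its nondominated set can be exponentially large, so one often looks for one or a few representative solutions. A standard measure of their quality is the hypervolume indicator (Zitzler and Thiele 1998). For a single solution, with the origin as reference point, it equals the product of the $m$ profits.

Schulze et al. (2020) called the maximization of this product for $m=2$ the *rectangular knapsack problem* and gave a 4.5-approximation. They closed by proposing the problem with $m$ factors, which we denote by $m$-RKP, and left its approximation ratio open. For fixed $m$ there are approximation schemes, but their running times are exponential in $m$. This article asks how many objectives can be handled in polynomial time, and at what loss.

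We say that an algorithm has *approximation ratio* $\rho\ge1$ if it always returns a feasible solution of value at least $\mathrm{OPT}/\rho$, where OPT is the optimal value. Our main result is that, for $m\le k\le m^{\mathcal O(1)}$ and assuming $\mathcal P\ne\mathcal{NP}$, the best ratio achievable in polynomial time is

$$\exp\big(\Theta(m^3/k^2)\big).$$

The upper bound (Theorem 1) holds for all $k\ge m$. The lower bound (Theorem 3) holds separately for each polynomially bounded and efficiently computable dependence of $k$ on $m$. Hence the hypervolume can be approximated arbitrarily well for $m=o(k^{2/3})$, within a constant but not arbitrarily well for $m=\Theta(k^{2/3})$, and within no constant beyond that. An assumption like $k\ge m$ is necessary, since no finite ratio is possible when $k$ is slightly smaller than $m$ (Proposition 1).

Section 2 reviews earlier work. Section 3 defines the problem and derives the bounds on which the algorithm rests. The algorithm, its analysis and its extensions follow in Sect. 4. The matching hardness result is proven in Sect. 5, and Sect. 6 lists what remains open.

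## 2 Products of linear objective functions

For $m=2$, Bökler et al. (2022) proved that the rectangular knapsack problem is $\mathcal{NP}$-hard and has a fully polynomial time approximation scheme (FPTAS). For every fixed $m$, an FPTAS follows from the approximation of the nondominated set by Erlebach et al. (2002). Paquete et al. (2022) use hypervolume scalarizations to compute representations of nondominated sets.

For unbounded $m$, the problem appears in fair division. If the objectives are the utilities of agents, the $m$-th root of the product is the *Nash welfare* of a selection of public goods. Garg et al. (2021) study exactly this model with $k\ge m$. They prove $\mathcal{NP}$-hardness and approximate the Nash welfare within $\mathcal O(m)$, which corresponds to the ratio $m^{\mathcal O(m)}$ for $m$-RKP. This is the best published ratio known to us. Fain et al. (2018) and Fluschnik et al. (2019) consider smoothed versions in which a constant is added to each factor. For private goods, which form a different model, constant ratios for the Nash welfare are known (Cole and Gkatzelis 2018; Barman et al. 2018; Viswanathan 2026), as is APX-hardness (Lee 2017).

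A standard argument gives a second baseline for $k>m$. One solves the continuous relaxation with capacity $k-m$, passes to a basic solution and rounds up. The resulting ratio is essentially $(1-m/k)^{-m}\ge\exp(m^2/k)$, which is constant only for $m=\mathcal O(\sqrt k)$. A loss of order $m/k$ per dimension also appears in the guarantees for $D$-optimal design, where the determinant of a sum of $k$ rank-one $m\times m$ matrices is maximized (Singh and Xie 2018; Nikolov et al. 2018; see Laddha 2026 for matroid constraints). For $m$-RKP we show that the true loss per dimension is of order $(m/k)^2$.

We use several known ideas. Scaling the objectives by their values at the optimum of a logarithmic relaxation goes back to Eisenberg and Gale (1959). Keeping linear functions fixed during rounding, and releasing one when little fractional mass is left in it, is the method of Beck and Fiala (1981) and Karp et al. (1987). Kumar et al. (2009) combine it with convex objectives in scheduling, and Király et al. (2012) combine it with matroids. In our algorithm, the logarithm of each released objective is replaced by a chord, which is optimized from then on. This removes the first order loss. A weighted counting argument then preserves the cardinality constraint exactly, even for $k=m$. The hardness proof starts from a theorem of Petrank (1994).

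## 3 Rectangular knapsack problems in higher dimensions

The $m$-dimensional rectangular knapsack problem is

$$\begin{aligned}\max\quad&f(x)=\prod_{j=1}^m p^j(x)\\ \text{s.t.}\quad&\sum_{i=1}^n x_i\le k,\qquad x\in\{0,1\}^n,\end{aligned}\tag{$m$-RKP}$$

where the $p_i^j$ are non-negative integers, no objective is identically zero, and $k$ is an integer with $1\le k<n$. If $k\ge m$, then $\mathrm{OPT}\ge1$, because one profitable item can be selected for each objective.

We call a function $\kappa$ from positive integers to positive integers *admissible* if $\kappa(m)$ is bounded by a polynomial in $m$ and computable in time polynomial in $m$. The following routine reduction explains why we concentrate on $k\ge m$.

**Proposition 1** *Let $\alpha>0$, and let $\kappa$ be admissible with $m^\alpha\le\kappa(m)\le m-m^\alpha$ for all large $m$. For instances with $k=\kappa(m)$, it is $\mathcal{NP}$-hard to decide whether $\mathrm{OPT}>0$.*

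***Proof*** Take an instance of *Exact Cover by 3-Sets* (Garey and Johnson 1979) with $N$ elements, where $N$ is a large multiple of 3 and every element lies in some triple. Put $m=N^{\lceil1/\alpha\rceil}$ and $k=\kappa(m)$, so that $k\ge N$ and $m-k\ge N$.

Each element becomes an objective, and each triple becomes an item with profit 1 for its elements. Add $k-N/3$ objectives, each with a single new item that is profitable only for it. Finally, add $m-k-2N/3$ copies of the first objective, and enough items without profit to ensure $n>k$. A solution of positive value exists if and only if $N/3$ triples cover all elements. □

In the rest of this section and in Sect. 4 we assume $k\ge m$ and write

$$\lambda:=m/k\in(0,1].$$

### 3.1 Illustrative interpretation

A solution spans a box with side lengths $p^1(x),\dots,p^m(x)$. Scale the axes so that the largest box spanned by a fractional solution is the unit cube. All feasible points then lie on or below the hyperplane on which the side lengths sum to $m$. Since $k$ units of capacity produce a total length of $m$, an item that is not fully selected can add at most $\lambda$ to all sides together.

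This suggests that rounding changes each side by about $\lambda$. If all sides shrink by this amount, the logarithm of the volume drops by about $m\lambda=m^2/k$. If gains and losses cancel, only the curvature of the logarithm matters, and the drop is of order $m\lambda^2=m^3/k^2$. Section 4 shows that this cancellation can always be arranged. Section 5 shows that the remaining loss cannot be avoided efficiently.

### 3.2 Bounds

Let

$$Q:=\Big\{x\in[0,1]^n:\sum_{i=1}^n x_i=k\Big\},\qquad \mathcal U:=\max_{x\in Q}f(x),\qquad B:=1+\sum_{i,j}p_i^j .$$

As $f$ is monotone, $\mathcal U\ge\mathrm{OPT}\ge1$. The polytope $Q$ has the following property:

$$\text{if } s\ge0,\ x \text{ maximizes } s^\top x \text{ over } Q,\text{ and } x_i<1,\text{ then } k\,s_i\le s^\top x. \tag{1}$$

Indeed, every $i'$ with $x_{i'}>0$ satisfies $s_{i'}\ge s_i$, since otherwise shifting weight from $i'$ to $i$ would improve $x$.

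We also use the function $\psi(z):=z-\ln(1+z)\ge0$ for $z>-1$. From $\psi'(z)=z/(1+z)$ we obtain

$$\psi(z)>\theta^2/4\qquad\text{whenever } 0<\theta\le1 \text{ and } |z|\ge\theta. \tag{2}$$

The first lemma supplies the scaling of Sect. 3.1. A small offset $\eta$ allows us to obtain it exactly with rational numbers.

**Lemma 1** *Given a rational $\eta\in(0,1]$, one can compute in polynomial time a rational point $\bar x\in Q$ such that the numbers $y_j:=p^j(\bar x)+\eta$ satisfy*

$$\prod_{j=1}^m y_j\ge\mathcal U \tag{3}$$

*and*

$$\sum_{j=1}^m\frac{p_i^j}{y_j}\le\lambda\qquad\text{for all } i \text{ with } \bar x_i<1. \tag{4}$$

***Proof*** Put $\sigma:=\eta/B$. For all $x\in Q$ we have $p^j(x)+\eta\le B$, and hence

$$p^j(x)\le(1-\sigma)\big(p^j(x)+\eta\big). \tag{5}$$

Let $x^\circ$ maximize the concave function $\Phi(x):=\sum_j\ln(p^j(x)+\eta)$ over $Q$, and put $y_j^\circ:=p^j(x^\circ)+\eta$. The gradient $s$ of $\Phi$ at $x^\circ$ has entries $s_i=\sum_j p_i^j/y_j^\circ$, and $x^\circ$ maximizes $s^\top x$ over $Q$. By (5), $s^\top x^\circ\le(1-\sigma)m$. Therefore (5) and (1) give

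$$\mathcal U\le(1-\sigma)^m\prod_j y_j^\circ,\qquad\text{and}\qquad s_i\le(1-\sigma)\lambda\ \text{ if } x_i^\circ<1. \tag{6}$$

Let $\theta:=\sigma/2$. The ellipsoid method (Grötschel et al. 1988) finds in polynomial time a rational $\tilde x\in Q$ with $\Phi(\tilde x)\ge\Phi(x^\circ)-\theta^2/4$. Write $p^j(\tilde x)+\eta=(1+z_j)y_j^\circ$. Then $\sum_j z_j=s^\top(\tilde x-x^\circ)\le0$, so $\sum_j\psi(z_j)\le\theta^2/4$. By (2), $|z_j|<\theta$ for all $j$. The rational numbers $v_j:=(p^j(\tilde x)+\eta)/(1+\theta)$ thus satisfy

$$(1-\sigma)y_j^\circ\le v_j\le y_j^\circ .$$

Let $H:=\{i:\sum_j p_i^j/v_j>\lambda\}$. For $i\in H$ we have $s_i>(1-\sigma)\lambda$, so $x_i^\circ=1$ by (6). Consequently, $x^\circ$ satisfies the rational linear system

$$x\in Q,\qquad x_i=1\ \ (i\in H),\qquad p^j(x)+\eta\ge v_j\ \ (j=1,\dots,m).$$

Compute a solution $\bar x$ of this system. Then $y_j\ge v_j\ge(1-\sigma)y_j^\circ$, and (3) follows from (6). If $\bar x_i<1$, then $i\notin H$, which together with $y_j\ge v_j$ gives (4). □

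Our lower bounds on the volume come from chords of the logarithm. For $0\le\ell<1$ and $h\ge0$, let $c_{\ell,h}$ be the affine function that agrees with $\ln$ at $1-\ell$ and $1+h$, with $c_{0,0}:=0$. By concavity,

$$\ln u\ge c_{\ell,h}(u)\qquad\text{for } u\in[1-\ell,1+h]. \tag{7}$$

The loss of this bound at $u=1$ is $G(\ell,h):=-c_{\ell,h}(1)$. For $\ell+h>0$,

$$G(\ell,h)=-\frac{\ell\ln(1+h)+h\ln(1-\ell)}{\ell+h}=\int_1^\infty\frac{\ell\,h}{s(s-\ell)(s+h)}\,ds, \tag{8}$$

where the second equality follows by partial fractions. The largest loss for an interval of length $\lambda$ is

$$\gamma(\lambda):=\max_{0\le t<1}G\big(\lambda t,\lambda(1-t)\big).$$

**Lemma 2** *Let $0<\lambda\le1$, $0\le\ell<1$ and $h\ge0$.*

*(a) We have $\gamma(1)<0.1794$ and*
$$\frac{\lambda^2}{8}\le\gamma(\lambda)\le\min\Big\{\gamma(1)\lambda^2,\ \frac{\lambda^2}{8}+\frac{\lambda^3}{18}\Big\}.$$

*(b) If $\ell+h\le\lambda$, then $G(\ell,h)\le\gamma(\lambda)$.*

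*(c) If $\ell+h/2\le\lambda<\ell+h$, then*
$$G(\ell,h)\le\min\big\{2\gamma(\lambda),\ \gamma(\lambda)+4\lambda(\ell+h-\lambda)\big\}.$$

***Proof*** (a) The number $\gamma(1)$ is the maximum of $g(z)=-(1-z)\ln(1+z)-z\ln z$ on $(0,1]$. Here

$$g'(z)=\ln\Big(1+\frac1z\Big)-\frac2{1+z},\qquad g''(z)=\frac{z-1}{z(1+z)^2}\le0 .$$

Since $g(0.25)<0.1793$, $0<g'(0.25)<0.01$ and $g'(0.26)<0$, we get $\gamma(1)<0.1794$.

The choice $t=1/2$ gives $\gamma(\lambda)\ge-\frac12\ln(1-\lambda^2/4)\ge\lambda^2/8$. For fixed $t\in(0,1)$,

$$\frac{G(\lambda t,\lambda(1-t))}{\lambda^2}=\int_1^\infty\frac{t(1-t)}{s(s-\lambda t)(s+\lambda(1-t))}\,ds .$$

The integrand is log-convex, hence convex, in $\lambda\in[0,1]$. The integral equals $t(1-t)/2\le1/8$ at $\lambda=0$ and is at most $\gamma(1)$ at $\lambda=1$. Thus $\gamma(\lambda)/\lambda^2\le(1-\lambda)/8+\lambda\gamma(1)$, which implies both upper bounds.

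(b) By (8), $G$ is non-decreasing in $h$. Hence $G(\ell,h)\le G(\ell,\lambda-\ell)\le\gamma(\lambda)$.

(c) Let $h':=\lambda-\ell$ and $G':=G(\ell,h')\le\gamma(\lambda)$. The assumptions give $h'>0$ and $h=(1+\theta)h'$ with $0<\theta\le1$. By (8), $G(\ell,h)/h$ is non-increasing in $h$, so

$$G(\ell,h)\le(1+\theta)G'\le2\gamma(\lambda).$$

For the second bound, put $z:=h'/\lambda\in(0,1]$. Using $s+h'\ge1$ in (8), and then the concavity of the logarithm, we get

$$G'\le-h'\ln(1-\ell)=-\lambda z\ln(1-\lambda+\lambda z)\le\lambda^2z\ln(1/z).$$

Together with $\gamma(\lambda)\ge\lambda^2/8$ this yields

$$\begin{aligned}G(\ell,h)-\gamma(\lambda)&\le(1-\theta)\big(G'-\gamma(\lambda)\big)+\theta\big(2G'-\gamma(\lambda)\big)\\&\le\theta\lambda^2z\Big(2\ln\frac1z-\frac1{8z}\Big)\le4\theta\lambda^2z .\end{aligned}$$

The last step holds because $2\ln w-w/8\le2\ln16-2<4$ for all $w>0$. Finally, $\theta\lambda z=h-h'=\ell+h-\lambda$. □

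## 4 Approximation algorithms

Let $\bar x$ and $y$ be as in Lemma 1, and define

$$a_{ij}:=\frac{p_i^j}{y_j},\qquad u_j(x):=\frac{p^j(x)+\eta}{y_j},\qquad F(x):=\{i:0<x_i<1\}.$$

Each $u_j$ is affine and positive on $[0,1]^n$, and $u_j(\bar x)=1$.

Algorithm 1 maintains a set $J$ of objectives that are held at the value 1. In each iteration it *releases* one of them. It determines a short interval that this objective can no longer leave, and adds the chord over this interval to the function being maximized.

**Algorithm 1** Chord rounding for $m$-RKP

**Input:** profits $p_i^j$, capacity $k\ge m$, rational accuracy $\varepsilon\in(0,1]$

1. Set $\delta:=\varepsilon/4$ and $\eta:=\delta/(m(4B)^m)$. Compute $\bar x$ by Lemma 1. Set $x:=\bar x$ and $J:=\{1,\dots,m\}$.
2. Replace $x$ by a vertex of the polytope
$$Q':=\{z\in Q:\ z_i=x_i \text{ for } i\notin F(x),\ \ u_j(z)=1\text{ for } j\in J\}$$
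that maximizes $\sum_{j\notin J}c_j(u_j(z))$. If $x$ is integral, stop.
3. Set $F:=F(x)$ and $q:=\sum_{i\in F}(1-x_i)$. For $j\in J$, set
$$\ell_j:=\sum_{i\in F}a_{ij}x_i,\qquad h_j:=\sum_{i\in F}a_{ij}(1-x_i).$$
4. Choose $j\in J$ by the first rule that applies.
   - **Rule 1.** If some $j\in J$ has $\ell_j+h_j\le\lambda$, choose it.
   - **Rule 2.** If $q=1$, choose any $j\in J$ and reset $\ell_j:=\lambda-h_j$.
   - **Rule 3.** Choose $j\in J$ with $\ell_j+h_j/2\le\lambda$.
5. Set $c_j:=c_{\ell_j,h_j}$ and $J:=J\setminus\{j\}$. Go to Step 2.

**Output:** the solution $x$

For a released objective $j$, the symbols $\ell_j$ and $h_j$ denote the values used in Step 5.

**Lemma 3** *Algorithm 1 is well defined and returns a feasible solution after at most $m$ releases. Moreover:*

*(a) Every released objective $j$ has $0\le\ell_j<1$, and $u_j(z)\in[1-\ell_j,1+h_j]$ for all $z$ in all later polytopes $Q'$.*

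*(b) The sum of $\ell_j+h_j-\lambda$ over the objectives released by Rule 3 is at most $\lambda$.*

***Proof*** The current point always belongs to $Q'$, and integral coordinates never change. Hence $F\subseteq F(\bar x)$, and (4) gives

$$\sum_{j=1}^m a_{ij}\le\lambda\qquad\text{for all } i\in F. \tag{9}$$

Apart from constraints on single variables, $Q'$ is defined by $|J|+1$ equations. As $x$ is a vertex, in Step 3 we have

$$|F|\le|J|+1. \tag{10}$$

Since $\sum_ix_i=k$ and $F\ne\emptyset$, both $r:=\sum_{i\in F}x_i$ and $q=|F|-r$ are positive integers. In particular $|F|\ge2$, so $J\ne\emptyset$.

If Rules 1 and 2 do not apply, then $q\ge2$. By (9) and (10),

$$\sum_{j\in J}\Big(\ell_j+\frac{h_j}2\Big)\le\lambda\Big(r+\frac q2\Big)\le\lambda(r+q-1)\le\lambda|J| .$$

Thus Rule 3 finds an objective. Every iteration removes one element of $J$, so the algorithm stops at an integral point of $Q$ after at most $m$ releases.

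(a) Consider the iteration in which $j$ is released, and first take $\ell_j$ as computed in Step 3. Then $1-\ell_j$ is the value of $u_j$ at the point obtained by rounding $x$ down, so $\ell_j<1$. Every later point $z$ agrees with $x$ outside $F$. Therefore

$$u_j(z)-1=\sum_{i\in F}a_{ij}(z_i-x_i)\in[-\ell_j,h_j].$$

This settles Rules 1 and 3.

Under Rule 2, (9) and $q=1$ give $h_j\le\lambda$, so the new value of $\ell_j$ is non-negative. It is smaller than the old value, because Rule 1 did not apply. Every later point $z$ has $\sum_{i\in F}(1-z_i)=1$, and so

$$u_j(z)=1+h_j-\sum_{i\in F}a_{ij}(1-z_i)\ge1-(\lambda-h_j).$$

(b) Let $F_0$ and $J_0$ be the sets $F$ and $J$ when Rule 3 is first used. For $j\in J_0$ put $e_j:=\sum_{i\in F_0}a_{ij}-\lambda$. All $e_j$ are positive, because Rule 1 did not apply. By (9) and (10),

$$\sum_{j\in J_0}e_j\le\lambda\big(|F_0|-|J_0|\big)\le\lambda .$$

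Any objective $j$ released by Rule 3 belongs to $J_0$, and $F\subseteq F_0$ at its release. Hence $\ell_j+h_j-\lambda=\sum_{i\in F}a_{ij}-\lambda\le e_j$. □

**Theorem 1** *Let $k\ge m$, $\lambda=m/k$ and*

$$\Gamma:=\min\big\{2m\gamma(\lambda),\ m\gamma(\lambda)+4\lambda^2\big\}.$$

*Algorithm 1 can be implemented to run in time polynomial in the encoding length of the instance and of $\varepsilon$, and to return a feasible solution $x$ with*

$$\mathrm{OPT}\le\mathcal U\le(1+\varepsilon)\,e^{\Gamma}f(x).$$

*In particular, $m$-RKP with $k\ge m$ has a deterministic polynomial time algorithm with approximation ratio $\exp(0.36\,m^3/k^2)$.*

***Proof*** Consider $\Psi:=\sum_{j\notin J}c_j(u_j(x))$, which is initially 0. Step 2 does not decrease $\Psi$, since the previous point belongs to $Q'$. When $j$ is released we have $u_j(x)=1$, so $\Psi$ decreases by $G(\ell_j,h_j)$.

Lemma 2(b) bounds this decrease for Rules 1 and 2, and Lemma 2(c) bounds it for Rule 3. With Lemma 3(b), the total decrease is at most $\Gamma$.

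At termination, $\ln u_j(x)=0$ for $j\in J$. For $j\notin J$, Lemma 3(a) and (7) give $\ln u_j(x)\ge c_j(u_j(x))$. Hence

$$\sum_{j=1}^m\ln u_j(x)\ge\Psi\ge-\Gamma. \tag{11}$$

We next account for finite precision. The constraints of all polytopes $Q'$ come from one fixed rational system of polynomial size. Thus all vertices, and all numbers $\ell_j$ and $h_j$, have polynomial encoding length. The only irrational numbers that matter in Step 2 are the slopes of the chords. We replace each slope by a rational number within $\delta/(2m(m+1))$ of it.

All intervals have length at most $2\lambda\le2$. So one execution of Step 2 now decreases $\Psi$ by at most $\delta/(m+1)$, and there are at most $m+1$ executions. Lemma 3 is unaffected, as its proof does not use the objective function. The algorithm therefore runs in polynomial time, and (11) holds with $-\Gamma-\delta$ in place of $-\Gamma$.

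By (3) and $p^j(x)+\eta\le B$,

$$e^{-\Gamma-\delta}\,\mathcal U\le\prod_{j=1}^m\big(p^j(x)+\eta\big)\le f(x)+m\eta B^{m-1}\le f(x)+\delta\,4^{-m}.$$

Since $\mathcal U\ge1$ and $e^{\Gamma}\le4^m$, we obtain

$$f(x)\ge(e^{-\delta}-\delta)\,e^{-\Gamma}\mathcal U\ge\Big(1-\frac\varepsilon2\Big)e^{-\Gamma}\mathcal U\ge\frac{e^{-\Gamma}\mathcal U}{1+\varepsilon}.$$

Finally, $\Gamma\le0.3588\,m^3/k^2$ by Lemma 2(a). The last claim follows with $\varepsilon=1/(1000k^2)$. □

***Remark 1*** By Lemma 2(a),

$$\Gamma\le\Big(\frac18+\frac{m}{18k}+\frac4m\Big)\frac{m^3}{k^2}.$$

The constant in the exponent thus tends to $1/8$ when both $m$ and $k/m$ grow. The next example shows that no smaller constant is possible relative to the bound $\mathcal U$.

***Example 1*** Let $m$ be even and $k=(d+\frac12)m$ for an integer $d\ge1$. For each objective, take $k$ items with profit 1 for this objective and 0 for all others. Then $\mathcal U=(d+\frac12)^m$ and $\mathrm{OPT}=(d(d+1))^{m/2}$. Hence

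$$\frac{\mathcal U}{\mathrm{OPT}}=\Big(1-\frac{\lambda^2}4\Big)^{-m/2}\ge\exp\Big(\frac{m^3}{8k^2}\Big).$$

Taking $m$-th roots in Theorem 1 improves the factor $\mathcal O(m)$ of Garg et al. (2021).

**Corollary 1** *For $m$ agents with non-negative additive utilities who select $k\ge m$ public goods, the Nash welfare $f^{1/m}$ can be approximated in polynomial time with ratio $\min\{1.2,\ \exp(0.36\,m^2/k^2)\}$.*

***Proof*** The second ratio is immediate. For $m\ge2000$, Theorem 1 with $\varepsilon=1$ gives a ratio of at most $\exp(\gamma(1)+5/m)<1.2$. For $m<2000$ we use the FPTAS of Erlebach et al. (2002). For fixed $m$, it computes in polynomial time a set of feasible solutions such that every feasible solution is matched by one of them, within the factor $1.2$, in all objectives. We return the best solution found. □

The case of bounded $m$ in this proof is of theoretical interest only. Algorithm 1 alone achieves $e^{0.36}<1.44$ for every $m$.

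### 4.1 Extensions of the approximation algorithm

A simpler release rule handles other constraints under which any $k$ items are feasible.

**Theorem 2** *Let $k>2m$ be an integer, $\lambda=m/k$, and $\varepsilon\in(0,1]$ rational. The function $f$ can be maximized in polynomial time with approximation ratio*

*(a) $(1+\varepsilon)\exp\big(m\gamma(2\lambda)\big)$ over the independent sets of a matroid, given by an independence oracle, in which all sets of at most $k$ items are independent;*

*(b) $(1+\varepsilon)\exp\big(m\gamma(2\lambda)+\frac{m}{k-2m}\big)$ subject to a knapsack constraint $\sum_iw_ix_i\le W$ with $0<w_i\le W/k$ for all $i$.*

*Here $m\gamma(2\lambda)\le0.72\,m^3/k^2$.*

***Proof*** Let $Q$ be the base polytope in case (a), and $Q:=\{x\in[0,1]^n:w^\top x\le W\}$ in case (b). Both polytopes admit polynomial time separation (Grötschel et al. 1988), and again $\mathcal U\ge\mathrm{OPT}\ge1$.

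We first verify (1), where we may assume $s_i>0$. In case (a), $x$ is a convex combination of bases of maximum $s$-weight, and one of them, say $I$, does not contain $i$. The circuit in $I\cup\{i\}$ contains at least $k$ elements of $I$. Each of them has weight at least $s_i$, since $I$ is optimal. In case (b), the knapsack is full, and $s_{i'}/w_{i'}\ge s_i/w_i$ whenever $x_{i'}>0$. Hence $s^\top x\ge Ws_i/w_i\ge ks_i$. So Lemma 1 holds in both cases, with the same proof.

Let $x$ be a vertex found in Step 2. The minimal face of $Q$ containing $x$ has dimension at most $|J|$. In case (b), this gives $|F|\le|J|+1$. In case (a), the affine hull of this face is described by the integral coordinates of $x$ and the rank equations of a chain of sets (see Király et al. 2012). These equations prescribe integral sums on disjoint sets. Each such set that meets $F$ contains at least two elements of $F$. The face therefore has dimension at least $|F|/2$, and $|F|\le2|J|$.

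In both cases $|F|\le2|J|$ as long as $J\ne\emptyset$. By (9), some $j\in J$ then has $\ell_j+h_j\le2\lambda<1$. We replace Step 4 by the choice of such a $j$. By Lemma 2(b), each release costs at most $\gamma(2\lambda)$.

If $J$ becomes empty, the next vertex is integral in case (a). In case (b) it has at most one fractional coordinate $i$, which we set to 0. The resulting point is feasible and still satisfies $u_j\ge1-\ell_j\ge1-2\lambda$ for all $j$. This last step thus decreases $\sum_j\ln u_j$ by at most

$$\sum_{j=1}^m\frac{a_{ij}}{1-2\lambda}\le\frac{m}{k-2m}.$$

The total loss is less than $m\ln4$, so the rest of the proof of Theorem 1 applies unchanged. □

***Remark 2*** Consider an arbitrary matroid of rank $\nu$ with all profits in $[1,\beta]$. Every point of its base polytope satisfies (4) with $k=\lfloor\nu/\beta\rfloor$, so we may take $\bar x=\tilde x$ in Lemma 1. The ratio of Theorem 2(a) then holds with this $k$, provided that $k>2m$. This covers multiobjective spanning trees with profits of bounded ratio.

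## 5 Hardness of approximation

We use the following theorem of Petrank (1994), which refines a result of Kann (1991) on bounded three-dimensional matching. A *matching* is a family of pairwise disjoint triples.

> There is a constant $\varepsilon_0>0$ with the following property. Given $m$ elements, where $m$ is a multiple of 3, and a family of triples in which every element occurs at most three times, it is $\mathcal{NP}$-hard to distinguish whether some matching covers all elements or every matching leaves at least $\varepsilon_0m$ elements uncovered.

In our reduction, the sum of all profits is bounded, so the best conceivable box is a cube. A congruence modulo 3 ensures that only a perfect matching produces this cube, regardless of the capacity.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for every admissible $\kappa$ with $\kappa(m)\ge m/2$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm has approximation ratio $\exp(c\,m^3/k^2)$ on all instances of $m$-RKP with $k=\kappa(m)$ and $m$ sufficiently large. This remains true if all profits belong to $\{0,1,3,6\}$.*

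***Proof*** Let $c:=\varepsilon_0/7000$. Take a matching instance as above on the elements $1,\dots,m$, where we may assume that $m\ge6$ is large. Put $k:=\kappa(m)$. Define integers $d\ge0$, $r$ and $T$ by

$$k-1-\frac m3=dm-r,\qquad 0\le r<m,\qquad T:=3d+4 .$$

Since $d\le k/m+2/3$ and $k\ge m/2$, we have

$$T\le15\,k/m. \tag{12}$$

There is one objective for each element. The items are as follows, and all profits not mentioned are zero.

- For each triple there is a *triple item* with profit 1 for each of its three elements.
- For each objective $j$ there are $k$ *private items* with profit 3 for $j$.
- There is one *balancing item* with profit 6 for the objectives $j\le r$ and profit 3 for the others.

This instance is constructed in polynomial time. The profits of the balancing item sum to $3(m+r)$, and those of any other item sum to 3. Hence every feasible $x$ satisfies

$$\sum_{j=1}^m p^j(x)\le3(k-1)+3(m+r)=mT. \tag{13}$$

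**Case 1** Some matching covers all elements.
Select its $m/3$ triple items and the balancing item. Add $d-1$ private items for each $j\le r$ and $d$ private items for each $j>r$. Note that $d\ge1$ if $r\ge1$. These are $m/3+1+dm-r=k$ items, and every objective has the value $T$. Thus $\mathrm{OPT}\ge T^m$.

**Case 2** Every matching leaves at least $\varepsilon_0m$ elements uncovered.
Let $x$ be feasible with $f(x)>0$. Call an element *bad* if the number of selected triples containing it differs from 1, and let $D$ be the number of bad elements.

The selected triples without bad elements form a matching. An element not covered by this matching is bad or shares a triple with a bad element. Each bad element shares a triple with at most six others, so $7D\ge\varepsilon_0m$.

Modulo 3, the value $p^j(x)$ equals the number of selected triples containing $j$. For a bad element this number is 0, 2 or 3, whereas $T\equiv1\pmod3$. So $z_j:=p^j(x)/T-1$ satisfies $|z_j|\ge1/T$ for every bad $j$. Moreover, $\sum_jz_j\le0$ by (13). With (2) and (12) we obtain

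$$\ln\frac{f(x)}{T^m}=\sum_{j=1}^m z_j-\sum_{j=1}^m\psi(z_j)\le-\frac{D}{4T^2}\le-\frac{\varepsilon_0}{6300}\cdot\frac{m^3}{k^2}.$$

In Case 1, an algorithm with the stated ratio returns a value of at least $T^m\exp(-c\,m^3/k^2)$. Since $c<\varepsilon_0/6300$, this exceeds the bound of Case 2, so the algorithm distinguishes the two cases. □

Theorems 1 and 3 together locate the threshold for constant ratios.

**Corollary 2** *Let $\kappa$ be admissible with $\kappa(m)\ge m$, and consider $m$-RKP restricted to $k=\kappa(m)$.*

*(a) If $m^3/\kappa(m)^2\to0$, there is a polynomial time approximation scheme.*

*(b) If $m^3/\kappa(m)^2=\Theta(1)$, a constant ratio is achievable in polynomial time, but there is no polynomial time approximation scheme unless $\mathcal P=\mathcal{NP}$.*

*(c) If $m^3/\kappa(m)^2\to\infty$, no constant ratio is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$.*

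***Proof*** In case (a), Theorem 1 gives any prescribed ratio greater than 1 for all but finitely many $m$. For the remaining values of $m$, the capacity is bounded and all solutions can be enumerated. Parts (b) and (c) follow directly from Theorems 1 and 3. □

***Remark 3*** The threshold for constant ratios is the same for representations by any fixed number $\mu$ of solutions. The hypervolume of $\mu$ solutions lies between the volume of their largest box and $\mu$ times this volume. Hence a ratio $\rho$ for either problem gives the ratio $\mu\rho$ for the other.

***Remark 4*** The quadratic dependence on $m/k$ is not available for each objective separately. In the reduction above, the largest attainable value of $\min_jp^j(x)$ is $T$ in Case 1 and, by (13), at most $T-1$ in Case 2. So it is $\mathcal{NP}$-hard to approximate a given attainable point within the factor $1+m/(15k)$ in all objectives.

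## 6 Conclusion

For polynomially bounded capacities $k\ge m$, and assuming $\mathcal P\ne\mathcal{NP}$, the best polynomial time ratio for the $m$-dimensional rectangular knapsack problem is $\exp(\Theta(m^3/k^2))$. Both bounds reflect the same effect. Indivisibility changes each side of the optimal box by a relative amount of order $m/k$, and the volume need only respond to these changes in second order.

We have not determined the optimal constant in the exponent. When $m$ and $k/m$ are large, it lies between the constant $c$ of Theorem 3 and $1/8+o(1)$. By Example 1, going below $1/8$ requires a stronger upper bound than $\mathcal U$. Our algorithm does not cover capacities just below $m$, where Proposition 1 does not yet apply. It would also be interesting to determine the approximability when the number of representative solutions grows with the input.
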